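# Stabilizer states violate Gaussian entropy inequalities exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gross and Walter constructed classical models for the entropies of stabilizer states and of Gaussian states. On up to four parties, stabilizer states obey every linear entropy inequality of multivariate normal distributions. We determine how badly this fails for many parties. For every local dimension and all large $n$, we construct a balanced inequality on $n+1$ parties that holds for all normal distributions, but which a pure stabilizer state with one qudit per party violates by a factor $2^{\Omega(n)}$. The inequality holds for the von Neumann entropy of bosonic and fermionic Gaussian states with any finite number of modes. Among inequalities of the same form, the violation is optimal up to the constant in the exponent. We also show that a violation occurs already on seven qubits, and that the uniform mixture over a binary linear code obeys all inequalities of normal distributions exactly when its matroid is regular.

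## I. Introduction and Results

A state of several parties assigns an entropy $S(J)$ to every set $J$ of them. A linear inequality $\sum_J\nu_JS(J)\ge0$ is *balanced* if it is unaffected by adding to $S$ an additive function $J\mapsto\sum_{i\in J}s_i$. Any linear inequality between mutual informations $I(A:B)=S(A)+S(B)-S(A\cup B)$ is of this kind.

Gross and Walter [1] showed that the entropies of a stabilizer state are, up to an additive function, those of a uniform distribution on a subgroup of phase space (see also Ref. [2]). The Rényi-2 entropies of a bosonic Gaussian state are related in the same way to a multivariate normal distribution [1, 3]. Each class therefore inherits the balanced inequalities of its classical model.

Call a linear inequality *normal* if it holds for the differential entropies of all non-degenerate jointly normal vectors, of arbitrary dimensions. Rescaling the vectors shows that normal inequalities are balanced. They are now known to hold also for the von Neumann entropy of bosonic [4] and fermionic [5] Gaussian states.

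The comparison in Ref. [1] makes stabilizer states look like the more constrained class: they satisfy the Ingleton inequality, and Gaussian states need not. On four parties this impression is correct. The Shannon and Ingleton inequalities cut out the cone generated by ranks of real subspaces [6], and such ranks are rescaled limits of normal entropies. One might thus hope to improve the main result of Ref. [1] to the statement that stabilizer states satisfy all normal inequalities.

We show that this fails by an exponential factor. Think of party $0$ as holding a secret and of the parties in $[n]=\{1,\dots,n\}$ as holding shares. For two families $(A_x)$ and $(B_y)$ of subsets of $[n]$, define the *advantage*

$$\Delta=\mathbb E_x\,I(0:A_x)-\mathbb E_y\,I(0:B_y),$$

with uniform averages. Fix a local dimension $d$ and a prime $p$ dividing it. For all large $n$ we construct families for which

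$$\Delta\;\le\;2^{-cn}\sum_{i=0}^nI(i:i^c)\tag{1}$$

is a normal inequality, where $c>0$ depends only on $p$ (Corollary 6). On the other hand, there is a pure stabilizer state of $n+1$ qudits with

$$\Delta=\log p,\qquad I(i:i^c)\le2\log p\quad\text{for all }i\tag{2}$$

(Theorem 1). *This state violates (1) by a factor of at least $2^{cn}/(2n+2)$.* No finite-dimensional state violates a normal inequality of the form (1) by a factor larger than $1+n2^{n-1}$ (Proposition 7).

Inequality (1) involves neither the number of modes nor the amount of squeezing, and it does not presuppose accurate recovery or secrecy. It is therefore a lower bound even for very imperfect Gaussian secret sharing. If a Gaussian state has an advantage that is a fixed fraction of $I(0:0^c)>0$, then the entropies of its parties add up to $2^{\Omega(n)}I(0:0^c)$. The same proof shows that it needs $2^{\Omega(n)}$ modes.

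We obtain (1) from a general determinant inequality, which has one instance for each choice of a complex "test matrix" (Theorem 5). Its proof takes independent copies of a normal vector and lets the test matrix act on the index of the copies. Normality enters through the fact that independent copies remain independent under a rotation of this index.

Our constant $c$ is small, so (1) is violated only for large $n$. A separate argument shows that *the seven-qubit Steane state already violates a normal inequality* (Theorem 8). As a consequence, the uniform mixture over a binary linear code satisfies all normal inequalities if and only if its matroid is regular (Corollary 9). The seven-party inequality comes from convex separation and is not explicit. We do not settle whether stabilizer states can violate normal inequalities on five or six parties.

**Related Work.** Sun [7] described the Gaussian Rényi-2 cone in terms of normal inequalities. He also showed that the dual Zhang–Yeung inequality is normal but fails for general distributions. That inequality holds for stabilizer states, since the uniform distribution on the isotropic submodule models their dual entropies. Song and Cao [8] separated the stabilizer cones of different local dimensions, using the Steane state among others. Theorem 8 is a Gaussian counterpart of their result on that state. Its last step adapts the observation of Bérczi et al. [9] that the Fano and non-Fano matroids have no tensor product.

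The ancestor of Theorem 5 is the rank method of Razborov [10] and Gál [11]. Pitassi and Robere [12] proved exponential separations between monotone span programs in different characteristics, and Jeffery [13] extended the rank method to approximate span programs. These results bound dimensions. Normal entropies are not combinations of ranks, as their violation of Ingleton shows, and our contribution is a bound on the entropies themselves. The example in Section II follows the lifting strategy of Ref. [12], with a pattern matrix in the style of Sherstov [14] and the standard pseudo-solutions of Tseitin systems [15]. Lemma 4 is the Gaussian case of the relation between information and estimation error [16].

**Convention.** Logarithms are natural, except that the entropies of the Steane state and of binary codes are given in bits. Each party of a Gaussian state consists of finitely many modes. For a block matrix $\Sigma$, we denote by $\Sigma_J$ the principal submatrix on the blocks in $J$. We write $|T|=(T^*T)^{1/2}$, and $\|T\|_1$ and $\|T\|_2$ for the trace and Hilbert–Schmidt norms.

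## II. Stabilizer States

In this section we construct the two families, the state in (2), and the test matrix needed in Section III.

Let $C\subseteq\mathbb Z_d^{n+1}$ be a subgroup, and let $r(J)$ be the logarithm of the size of its projection onto the coordinates in $J$. The uniform superposition $|C\rangle$ is a stabilizer state. Its isotropic submodule is the direct sum of $C$ and its annihilator, so Theorem 1 of Ref. [1] gives the familiar formula

$$S(J)=r(J)+r(J^c)-\log|C|.\tag{3}$$

There is a constant $\eta>0$ such that, for every large even $m$, some 3-regular graph $(\mathcal V,\mathcal E)$ on $m$ vertices has at least $\eta|W|$ edges leaving each vertex set $W$ with $|W|\le m/2$ [17]. Orient the edges of such a graph, let $\epsilon_{ve}\in\{0,\pm1\}$ be its incidence matrix, and put

$$(\partial z)_v=\sum_e\epsilon_{ve}z_e,\qquad(\nabla\varphi)_e=\sum_v\epsilon_{ve}\varphi_v$$

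for $z\in\mathbb F_p^{\mathcal E}$ and $\varphi\in\mathbb F_p^{\mathcal V}$. Let $\delta\in\mathbb F_p^{\mathcal V}$ be the indicator function of one vertex. The Tseitin system $\partial z=\delta$ has no solution, because the entries of $\partial z$ sum to zero.

Set $\ell=\lceil16/\eta\rceil$ and $D=\ell(p-1)$. Let $\Lambda$ be a diagonal $D\times D$ matrix in which every nonzero element of $\mathbb F_p$ occurs $\ell$ times. On the alphabet $\Xi=\mathbb F_p^D\times\mathbb F_p$ define

$$g\big((\xi,u),(\zeta,w)\big)=\xi\cdot\Lambda\zeta+u+w\in\mathbb F_p.$$

We introduce one party for each pair $(v,\sigma)$, where $v$ is a vertex and $\sigma=(\sigma_e)_{e\ni v}$ assigns letters of $\Xi$ to its three edges. Given a large $n$, let $m$ be the largest even number with $m|\Xi|^3<n$. The remaining parties in $[n]$, of which there is at least one, are called *idle*. For $x,y\in\Xi^{\mathcal E}$ let

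$$\begin{aligned}A_x&=\{(v,\sigma):\sigma_e=x_e\text{ for all }e\ni v\},\\ B_y&=\Big\{(v,\sigma):\sum_{e\ni v}\epsilon_{ve}\,g(\sigma_e,y_e)=\delta_v\Big\}.\end{aligned}\tag{4}$$

With $c=1/(2|\Xi|^3)$ we have $p^{-m}\le2^{-cn}$ for all large $n$.

**Theorem 1** (Stabilizer secret sharing). *Let $p$ be a prime dividing $d$. For the families (4), there is a pure stabilizer state of $n+1$ qudits of dimension $d$ such that, for all $x$, $y$ and $i$,*

$$I(0:A_x)=\log p,\qquad I(0:B_y)=0,\qquad I(i:i^c)\le2\log p.$$

*Proof.* Choose a secret $s$ and keys $\kappa(e,a)$, for $e\in\mathcal E$ and $a\in\Xi$, independently and uniformly from $\mathbb F_p$. Give $s$ to party $0$ and to the idle parties. Give party $(v,\sigma)$ the share

$$\delta_vs-\sum_{e\ni v}\epsilon_{ve}\,\kappa(e,\sigma_e).$$

The shares in $A_x$ add up to $s$. The substitution $s\mapsto s+1$, $\kappa(e,a)\mapsto\kappa(e,a)+g(a,y_e)$ fixes every share in $B_y$, so these shares are jointly independent of $s$.

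The word of all $n+1$ symbols is uniformly distributed on a linear code. Identifying $\mathbb F_p$ with $(d/p)\mathbb Z_d$ turns this code into a subgroup $C$. By (3), the mutual information $I(0:J)$ in the state $|C\rangle$ is the sum of two classical terms: the mutual information of $0$ and $J$, and the same quantity conditioned on all other parties. The second term vanishes if $J$ omits an idle party. This proves the first two claims. The third follows from $I(i:i^c)=2S(i)\le2r(\{i\})$. ∎

Let $T$ be a complex matrix with rows indexed by $y$ and columns by $x$. For $i\in[n]$, define

$$r_i(T)=\operatorname{rank}\big(T_{yx}\big)_{\,y:\,i\notin B_y;\ \ x:\,i\in A_x}.\tag{5}$$

**Lemma 2** (Test matrix). *For the families (4), there is a matrix $T\ne0$ such that $|T|$ and $|T^*|$ have constant diagonals and*

$$r_i(T)\,\|T\|_2^2\le p^{-2m}\|T\|_1^2\qquad\text{for all }i\in[n].$$

*Proof.* Let $\omega=e^{2\pi\mathrm i/p}$ and $k=\lfloor m/3\rfloor\ge m/4$. Let $\Phi$ be the set of $\varphi\in\mathbb F_p^{\mathcal V}$ with at most $k$ nonzero entries. Writing $x_e=(\xi_e,u_e)$, $y_e=(\zeta_e,w_e)$ and $z_e=g(x_e,y_e)$, we set

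$$T_{yx}=\omega^{-\sum_e\xi_e\cdot\zeta_e}\sum_{\varphi\in\Phi}\omega^{\varphi\cdot(\partial z-\delta)}.\tag{6}$$

Equivalently, $T=\sum_{\varphi\in\Phi} T_\varphi$, where

$$T_\varphi=\omega^{-\varphi\cdot\delta}\bigotimes_eG_{(\nabla\varphi)_e},\qquad(G_a)_{(\zeta,w),(\xi,u)}=\omega^{\xi\cdot(a\Lambda-1)\zeta}\,\omega^{a(u+w)}.$$

Each $G_a$ is a tensor product of $D+1$ matrices of size $p\times p$ with entries of modulus one. Each factor is either a Fourier matrix or has rank one. Hence the nonzero singular values of $G_a$ are all equal, and $|G_a|$ and $|G_a^*|$ have constant diagonals. By the choice of $\Lambda$,

$$\operatorname{rank}G_0=p^D,\qquad\operatorname{rank}G_a=p^{D-\ell}\quad(a\ne0).\tag{7}$$

The factor $\omega^{a(u+w)}$ ensures that $G_a^*G_{a'}=G_aG_{a'}^*=0$ for $a\ne a'$.

The map $\nabla$ is injective on $\Phi$, since the graph is connected and $2k<m$. The $T_\varphi$ therefore have mutually orthogonal ranges and mutually orthogonal supports. It follows that $|T|=\sum_\varphi|T_\varphi|$ and $|T^*|=\sum_\varphi|T_\varphi^*|$, and both have constant diagonals. All $T_\varphi$ have the same Hilbert–Schmidt norm, and $T_0$ has $R=p^{D|\mathcal E|}$ equal nonzero singular values. Thus

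$$\|T\|_2^2=|\Phi|\,\|T_0\|_2^2,\qquad\|T\|_1^2\ge\|T_0\|_1^2=R\,\|T_0\|_2^2.\tag{8}$$

Idle parties have $r_i(T)=0$, so let $i=(v,\sigma)$. On the submatrix in (5) we have $(\partial z-\delta)_v\ne0$. Group the terms of (6) according to the restriction of $\varphi$ to $\mathcal V\setminus\{v\}$. If this restriction has fewer than $k$ nonzero entries, then $\varphi_v$ ranges over all of $\mathbb F_p$ and the group sums to zero.

Every remaining $\varphi$ has a support of size exactly $k$, and $\nabla\varphi$ is nonzero on the at least $\eta k$ edges leaving this support. By (7), $r_i(T)\le|\Phi|\,R\,p^{-\ell\eta k}$. Together with (8), this gives

$$r_i(T)\frac{\|T\|_2^2}{\|T\|_1^2}\le|\Phi|^2p^{-\ell\eta k}\le p^{2m-4m}.\qquad∎$$

## III. Gaussian States

A *log-determinant function* is a function $J\mapsto\log\det\Sigma_J$, where $\Sigma$ is a positive definite Hermitian matrix with one diagonal block per party. Passing to real and imaginary parts squares all determinants. So an inequality is normal if and only if it holds for all log-determinant functions. For any real matrix $L$ whose rows are divided among the parties, we have

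$$\operatorname{rank}(\text{rows of }L\text{ in }J)=\lim_{\lambda\to\infty}\frac{\log\det(1+\lambda LL^T)_J}{\log\lambda}.\tag{9}$$

Hence ranks of real subspaces satisfy all normal inequalities (cf. Ref. [18]).

The next lemma collects the known reductions from Gaussian states to normal distributions [1, 3, 4, 5]. We include the short derivation.

**Lemma 3.** *Let $S$ be the Rényi-2 or von Neumann entropy of a bosonic Gaussian state, or the von Neumann entropy of a fermionic Gaussian state. Up to an additive function, $S$ is an integral, with nonnegative weights, of log-determinant functions of matrices with two rows per mode.*

*Proof.* Normalize the bosonic covariance matrix so that $\Sigma+\mathrm i\Omega\ge0$, where $\Omega$ is the symplectic form. Then $S_2(J)=\frac12\log\det\Sigma_J$. A symplectic eigenvalue $\lambda\ge1$ contributes to the von Neumann entropy the amount

$$\tfrac{\lambda+1}2\log\tfrac{\lambda+1}2-\tfrac{\lambda-1}2\log\tfrac{\lambda-1}2=1-\log2+\tfrac12\int_0^1\log(\lambda^2-t^2)\,dt.$$

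By Williamson's theorem, $S(J)$ equals $\frac12\int_0^1\log\det(\Sigma+\mathrm it\Omega)_J\,dt$ plus a constant per mode. The matrix $\Sigma+\mathrm it\Omega$ is positive definite for $0\le t<1$.

For a fermionic covariance matrix $\Gamma$, each pair of eigenvalues $\pm\lambda\in[-1,1]$ of $\mathrm i\Gamma_J$ contributes the binary entropy of $(1+\lambda)/2$. Comparing power series shows that this is $\log2+\frac12\int_1^\infty\log(1-\lambda^2/t^2)\,dt$. So $S(J)$ equals $\frac12\int_1^\infty\log\det(1+\mathrm i\Gamma/t)_J\,dt$ plus a constant per mode. ∎

We treat log-determinant functions geometrically. Write $\Sigma$ as the Gram matrix of linearly independent vectors in a Hilbert space $\mathcal K$, and let $E_J$ be the span of the vectors that belong to $J$. For subspaces with $E\cap F=0$ and orthogonal projections $P_E$, $P_F$, put

$$I(E:F)=-\log\det(1-P_EP_FP_E).$$

This is the mutual information between the components in $E$ and in $F$ of a standard complex normal vector. In particular, it is nonnegative, increases with $F$, and obeys the chain rule. Moreover, $I(E_A:E_B)$ is the mutual information $I(A:B)$ of the log-determinant function.

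Let $V:\mathbb C^k\to\mathcal K$ be an isometry onto $E$. Enlarge $\mathcal K$ by an orthogonal copy of $\mathbb C^k$, with inclusion $V'$. For $t>0$ let $\mathcal R_t$ be the range of $\sqrt t\,V+V'$, which represents a noisy observation of $E$. For $F\subseteq\mathcal K$ define

$$Q_F=P_{F+\mathcal R_t}-P_{\mathcal R_t}.$$

This is the projection onto $(F+\mathcal R_t)\cap\mathcal R_t^\perp$. We suppress its dependence on $t$.

**Lemma 4.** *If $F\subseteq\mathcal K$ and $E\cap F=0$, then $I(E:F)=\int_0^\infty\|Q_FV\|_2^2\,dt$.*

*Proof.* Let $X=V^*(1-P_F)V>0$, so that $I(E:F)=-\log\det X$. The space $F+\mathcal R_t$ is the orthogonal sum of $F$ and the range of $W=\sqrt t(1-P_F)V+V'$. Since $W^*W=1+tX$ and $V^*W=\sqrt t\,X$,

$$V^*(1-P_{F+\mathcal R_t})V=X-tX(1+tX)^{-1}X=(X^{-1}+t)^{-1}.$$

For $F=0$ we have $X=1$. Subtracting gives $\|Q_FV\|_2^2=\operatorname{tr}\big[(1+t)^{-1}-(X^{-1}+t)^{-1}\big]$, which integrates to $-\log\det X$. ∎

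**Theorem 5** (Determinant inequality). *Let $(A_x)_{x\in\mathcal X}$ and $(B_y)_{y\in\mathcal Y}$ be any finite families of subsets of $[n]$. Let $T:\mathbb C^{\mathcal X}\to\mathbb C^{\mathcal Y}$ be nonzero, with $r_i=r_i(T)$ as in (5). Then every log-determinant function on $\{0,\dots,n\}$ satisfies*

$$\sum_x|T|_{xx}\,I(0:A_x)-\sum_y|T^*|_{yy}\,I(0:B_y)\le2\|T\|_2\Big(I(0:0^c)\sum_{i=1}^nr_i\,I(i:i^c)\Big)^{1/2}.\tag{10}$$

*If the $i$-th block has size $N_i$, the left-hand side is also at most $2\|T\|_2\big(\sum_{i=1}^nr_iN_i\big)^{1/2}I(0:0^c)$.*

*Proof.* *1. Two subspaces.* Let $H_i\subseteq\mathbb C^{\mathcal Y}$ be spanned by the $|y\rangle$ with $i\in B_y$. Let $Z_i$ be spanned by the vectors $(1-P_{H_i})T|x\rangle$ with $i\in A_x$. Then $Z_i\perp H_i$, $\dim Z_i=r_i$, and $T|x\rangle\in H_i\oplus Z_i$ whenever $i\in A_x$. In $\mathbb C^{\mathcal Y}\otimes\mathcal K$, consider

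$$F=\sum_{i=1}^nH_i\otimes E_i=\bigoplus_y|y\rangle\otimes E_{B_y},\qquad F'=F+\sum_{i=1}^nZ_i\otimes E_i.$$

By construction,

$$T|x\rangle\otimes E_{A_x}\subseteq F'\qquad\text{for all }x.\tag{11}$$

*2. An inequality for fixed $t$.* Apply the construction before Lemma 4 to $E=E_0$, and abbreviate $Q_J=Q_{E_J}$. Apply it also to $\mathbf E=\mathbb C^{\mathcal Y}\otimes E_0$, with the isometries $1\otimes V$ and $1\otimes V'$. This gives projections $\mathbf Q_F\le\mathbf Q_{F'}$. Define

$$\begin{aligned}a&=\sum_x|x\rangle\langle x|\otimes Q_{A_x}V,\\ b&=\mathbf Q_F(1\otimes V)=\sum_y|y\rangle\langle y|\otimes Q_{B_y}V,\\ b'&=(\mathbf Q_{F'}-\mathbf Q_F)(1\otimes V).\end{aligned}$$

Let $T=U|T|$ be the polar decomposition. In operator products we write $T$ for $T\otimes1$, and likewise for $U$, $|T|$ and $|T^*|$.

The range of $Ta$ is orthogonal to $\mathbb C^{\mathcal Y}\otimes\mathcal R_t$. By (11), it lies in $F'+\mathbb C^{\mathcal Y}\otimes\mathcal R_t$. Hence $\mathbf Q_{F'}Ta=Ta$. As the $Q_{A_x}$ are projections, we also have $(1\otimes V^*)a=a^*a$. Therefore

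$$(b+b')^*Ta=(1\otimes V^*)Ta=Ta^*a.\tag{12}$$

Put

$$\alpha=\sum_x|T|_{xx}\|Q_{A_x}V\|_2^2,\qquad\beta=\sum_y|T^*|_{yy}\|Q_{B_y}V\|_2^2.$$

Because $a$ and $b$ are block diagonal,

$$\alpha=\operatorname{tr}|T|a^*a=\big\||T|^{1/2}a\big\|_2^2,\qquad\beta=\big\||T^*|^{1/2}b\big\|_2^2.$$

Multiply (12) by $U^*$ and take the trace. Using $T=|T^*|^{1/2}U|T|^{1/2}$ and the Cauchy–Schwarz inequality, we get

$$\alpha=\operatorname{tr}U^*b^*Ta+\operatorname{tr}U^*b'^*Ta\le\sqrt{\alpha\beta}+\|b'\|_2\|Ta\|_2.$$

Now $\sqrt{\alpha\beta}\le(\alpha+\beta)/2$, and

$$\|Ta\|_2^2=\sum_x(T^*T)_{xx}\|Q_{A_x}V\|_2^2\le\|T\|_2^2\,\|Q_{[n]}V\|_2^2.$$

Thus $\alpha-\beta\le2\|T\|_2\,\|Q_{[n]}V\|_2\,\|b'\|_2$.

*3. Integration.* By Lemma 4, $\int_0^\infty(\alpha-\beta)\,dt$ is the left-hand side of (10). By Cauchy–Schwarz and Lemma 4 again, it is at most

$$2\|T\|_2\Big(I(0:0^c)\int_0^\infty\|b'\|_2^2\,dt\Big)^{1/2}.\tag{13}$$

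*4. The remainder.* Since $\mathbf Q_F\le\mathbf Q_{F'}$ are projections, Lemma 4 gives

$$\int_0^\infty\|b'\|_2^2\,dt=I(\mathbf E:F')-I(\mathbf E:F).$$

Let $F_i=F+\sum_{j\le i}Z_j\otimes E_j$, so that $F_0=F$ and $F_n=F'$. The chain rule and monotonicity yield

$$\begin{aligned}I(\mathbf E:F_i)-I(\mathbf E:F_{i-1})&\le I(Z_i\otimes E_i:\mathbf E+F_{i-1})\\&\le I\big(Z_i\otimes E_i:\mathbb C^{\mathcal Y}\otimes E_{i^c}+H_i\otimes E_i\big).\end{aligned}$$

The last argument is the orthogonal sum of $Z_i\otimes E_{i^c}$ and a subspace of $Z_i^\perp\otimes\mathcal K$. The second summand is orthogonal to $Z_i\otimes E_i$ and can be dropped. What remains is $I(Z_i\otimes E_i:Z_i\otimes E_{i^c})=r_i\,I(i:i^c)$. Summing over $i$ and inserting the result in (13) proves (10).

For the second bound, note that $\mathbf Q_{F'}-\mathbf Q_F$ is a projection of rank at most $\sum_ir_iN_i$ which lies below $1\otimes Q_{[n]}$. Hence $\|b'\|_2^2\le\big(\sum_ir_iN_i\big)\|Q_{[n]}V\|_2^2$. Now integrate and use (13). ∎

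**Corollary 6** (Exponential violation). *For every prime $p$ and all large $n$, inequality (1) with the families (4) is normal. It therefore holds for the three Gaussian entropies of Lemma 3. If the parties in $[n]$ hold $N$ modes in total, these entropies also satisfy*

$$\Delta\le2^{-cn}\sqrt{8N}\;I(0:0^c).\tag{14}$$

*For every $d$ divisible by $p$, the stabilizer state of Theorem 1 violates (1) by a factor of at least $2^{cn}/(2n+2)$.*

*Proof.* Take $T$ from Lemma 2. Both $|T|$ and $|T^*|$ have trace $\|T\|_1$ and constant diagonal, so the left-hand side of (10) is $\|T\|_1\Delta$. For log-determinant functions we obtain

$$\Delta\le2p^{-m}\Big(I(0:0^c)\sum_{i=1}^nI(i:i^c)\Big)^{1/2}\le p^{-m}\sum_{i=0}^nI(i:i^c),$$

which implies (1). The second bound of Theorem 5, with $\sum_{i=1}^nN_i=2N$, gives (14). For fixed block sizes both inequalities are linear and balanced, so Lemma 3 carries them over to Gaussian states. The last claim follows from (2). ∎

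Suppose that the von Neumann entropies of a Gaussian state satisfy $\Delta\ge\theta\,I(0:0^c)>0$. The Araki–Lieb inequality $I(i:i^c)\le2S(i)$ and Corollary 6 then give

$$\sum_{i=0}^nS(i)\ge\theta\,2^{cn-1}I(0:0^c),\qquad N\ge\theta^2\,4^{cn}/8.$$

The stabilizer state reaches $\theta=1/2$ with one qudit per party.

**Proposition 7** (Optimality). *Let $\varepsilon\ge0$, and suppose that $\sum_{A\subseteq[n]}\gamma_AI(0:A)\le\varepsilon\sum_{i=0}^nI(i:i^c)$ is a normal inequality. Then it holds for the von Neumann entropy of every finite-dimensional state once $\varepsilon$ is replaced by $(1+n2^{n-1})\varepsilon$.*

*Proof.* Let $\mathcal A$ be an upward closed family of nonempty subsets of $[n]$. Give party $0$ a real variable $s$. For each $A\in\mathcal A$, use $|A|-1$ fresh variables to split $s$ into $|A|$ linearly independent summands, and give one to each member of $A$.

This distributes at most $1+n2^{n-1}$ linear forms. For their rank function, $I(0:A)$ is $1$ if $A\in\mathcal A$ and $0$ otherwise, and $I(i:i^c)$ is at most the number of forms held by $i$. By (9),

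$$\sum_{A\in\mathcal A}\gamma_A\le(1+n2^{n-1})\varepsilon.$$

For a quantum state, strong subadditivity makes $\mathcal A_t=\{A:I(0:A)>t\}$ upward closed. Integrating the last inequality over $0\le t\le I(0:0^c)$ gives $\sum_A\gamma_AI(0:A)\le(1+n2^{n-1})\varepsilon\,I(0:0^c)$, which implies the claim. ∎

We now turn to few parties. Label seven qubits by the nonzero vectors of $\mathbb F_2^3$, the points of the Fano plane. The *Steane state* is $|C\rangle$, where $C$ is the code of linear functions on $\mathbb F_2^3$. Its entropies are given by (3), with $r$ the rank function of the Fano matroid. The following theorem is proved in Appendix A.

**Theorem 8** (Seven qubits). *The Steane state violates a normal inequality on seven parties. In particular, its entropies are not a limit of positive multiples of the Gaussian entropies of Lemma 3, even up to additive functions.*

The uniform mixture over a binary linear code is a stabilizer state, and its entropy is the rank function of the matroid of the code. A matroid is *regular* if it is representable over every field.

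**Corollary 9.** *The uniform mixture over a binary linear code, with one qubit per party, satisfies all normal inequalities if and only if the matroid of the code is regular.*

*Proof.* Sufficiency follows from (9). For necessity, consider the convex cone of functions $f$ on a ground set $E$ that satisfy all normal inequalities. It is the closed cone generated by log-determinant functions, and it contains the additive ones. Submatrices, Schur complements and inverses show that membership is preserved by restriction, by contraction, and by passing to $J\mapsto f(J^c)-f(E)$. For matroids, membership is therefore preserved by minors and duals.

By Tutte's theorem [19], a binary matroid that is not regular has the Fano matroid or its dual as a minor. If its rank function were in the cone, then so would be $r(J)$ and $r(J^c)-3$ for the Fano rank function $r$. Their sum is the entropy of the Steane state, contradicting Theorem 8. ∎

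## Appendix A: The Steane State Has No Normal Model

Let $\mathcal N$ be the closure of the set of functions $\tau^{-1}\log\det\Sigma_J$ with $\tau>0$. Direct sums show that $\mathcal N$ is a convex cone. By convex separation, it consists exactly of the functions that satisfy all normal inequalities.

The matrices in an approximating sequence could have size much larger than $\tau$, and then even multiplication by $2$ would affect the limit. The following lemma removes this difficulty. We omit the sequence index, and implied constants depend only on $n$.

**Lemma 10.** *Let $f\in\mathcal N$ be a function on the subsets of $[n]$ with $f(J)=f([n])$ whenever $|J|\ge n-2$. Then there are sequences of numbers $\tau>0$ and of positive semidefinite matrices $M_1,\dots,M_n$, of a common size $N=o(\tau)$, such that*

$$\tau^{-1}\log\det\Big(1+\sum_{i\in J}M_i\Big)\to f(J)\qquad\text{for all }J.$$

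*Proof.* Let $\tau^{-1}\log\det\Sigma_J\to f(J)$, and put $K=\Sigma^{-1}$. Jacobi's identity $\det K_J=\det\Sigma_{J^c}/\det\Sigma$ gives $\log\det K_J=o(\tau)$ for $|J|\le2$. A block diagonal congruence makes the diagonal blocks of $K$ equal to the identity, and changes all log-determinants by $o(\tau)$.

After this normalization, $K\le n$. Each off-diagonal block satisfies

$$\|K_{ij}\|_2^2\le-\log\det(1-K_{ij}K_{ij}^*)=-\log\det K_{\{i,j\}}.$$

Hence $\gamma:=\|K-1\|_2^2=o(\tau)$.

Let $\Sigma'$ arise from $\Sigma$ by replacing every eigenvalue $\lambda\le2$ by $1$, and put $R=\Sigma-\Sigma'$. All eigenvalues of $\Sigma$ satisfy $\lambda\ge1/n$, and $\gamma=\sum_\lambda(1-1/\lambda)^2$. Comparing eigenvalue by eigenvalue, we find

$$N:=\operatorname{rank}(\Sigma'-1)\le4\gamma,\qquad\|R\|_2^2\le4\gamma,\qquad\|K-1+R\|_1\le2\gamma,$$

as well as $1/n-1\le R\le1$. Since $\operatorname{tr}(K-1)_J=0$, the third bound gives $|\operatorname{tr}R_J|\le2\gamma$.

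Put $X=(\Sigma'_J)^{-1/2}R_J(\Sigma'_J)^{-1/2}$. As $\Sigma'_J\ge1$, its spectrum lies in $[1/n-1,1]$ and $\|X\|_2^2\le4\gamma$. As $1-(\Sigma'_J)^{-1}$ is a contraction of rank at most $N$, we also have $|\operatorname{tr}X-\operatorname{tr}R_J|\le N$. Therefore

$$\log\det\Sigma_J-\log\det\Sigma'_J=\log\det(1+X)=\operatorname{tr}X+O(\|X\|_2^2)=O(\gamma).$$

Finally, write $\Sigma'=1+GG^*$, where $G$ has $N$ columns and row blocks $G_i$. With $M_i=G_i^*G_i$ we have $\det\Sigma'_J=\det(1+\sum_{i\in J}M_i)$. ∎

**A rank calculus.** For a sequence $M$ of positive semidefinite matrices of size $o(\tau)$, define

$$\operatorname{rk}M=\lim\tau^{-1}\log\det(1+M),$$

taking all limits along one fixed non-principal ultrafilter. The values occurring below are finite. The quantity $\operatorname{rk}\sum_{j\in J}M_j$ is monotone and submodular in $J$. Because the size is $o(\tau)$, we have $\operatorname{rk}(\lambda M)=\operatorname{rk}M$ for each constant $\lambda>0$. Thus $\operatorname{rk}$ is a polymatroid in which sums play the role of unions.

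We say that $M'$ *spans* $M$ if $\operatorname{rk}(M+M')=\operatorname{rk}M'$. As in any polymatroid, this relation is transitive, and a sequence that spans two others spans their sum. If $M'$ spans $M$ and both have the same rank, then $M$ spans $M'$.

The harmonic mean provides intersections. Define $M\wedge M'\ge0$ by

$$1+M\wedge M'=2\big((1+M)^{-1}+(1+M')^{-1}\big)^{-1}.$$

The right-hand side is at most $2(1+M)$ and at most $2(1+M')$, so both $M$ and $M'$ span $M\wedge M'$. Taking determinants gives

$$\operatorname{rk}(M\wedge M')=\operatorname{rk}M+\operatorname{rk}M'-\operatorname{rk}(M+M').\tag{15}$$

If $M$ and $M'$ both span $X$, then submodularity bounds $\operatorname{rk}(X+M\wedge M')$ by the right-hand side of (15). Hence $M\wedge M'$ spans $X$.

Lastly, for a constant matrix $\Pi\ge0$, diagonalization gives

$$\operatorname{rk}(\Pi\otimes M)=\operatorname{rank}\Pi\cdot\operatorname{rk}M.\tag{16}$$

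So $\Pi'\otimes M'$ spans $\Pi\otimes M$ whenever $M'$ spans $M$ and the range of $\Pi'$ contains that of $\Pi$.

*Proof of Theorem 8.* Suppose that the entropy $S$ of the Steane state lies in $\mathcal N$. Then so does $f(J)=S(J)+|J|$. By (3), its values on nonempty sets are:

| $J$ | point | pair | line | other triple | complement of a line | all others |
|---|---|---|---|---|---|---|
| $f(J)$ | 2 | 4 | 5 | 6 | 6 | 7 |

Lemma 10 provides sequences $M_i$ with $\operatorname{rk}\sum_{i\in J}M_i=f(J)$.

*1. Extracting a Fano configuration.* For a line $\{i,j,k\}$, the sequence $M_i\wedge(M_j+M_k)$ has rank $2+4-5=1$. If $\{i,j',k'\}$ is a second line through $i$, then $\{j,k,j',k'\}$ is the complement of the third. So $M_i\wedge(M_j+M_k+M_{j'}+M_{k'})$ has rank $2+6-7=1$, and it spans the sequences obtained from both lines. The three lines through $i$ thus give sequences that span one another. Let $L_i$ be any of them.

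Replacing $L_i$ by $M_i$ in a sum raises the rank by at most $1$. Hence the sum of two distinct $L_i$ has rank $2$, and the sum over a non-collinear triple has rank $3$.

For a line $\{i,j,k\}$, the sequence $W=(M_i+M_j)\wedge(M_i+M_k)$ has rank $3$ and spans $M_i$. So $W\wedge(M_j+M_k)$ has rank at most $3+4-5=2$. It spans $L_i$, $L_j$ and $L_k$, because each of the three pair sums does. Therefore, on each line, the sum of any two of the $L_i$ spans the third.

*2. A tensor product.* Every line has the form $\{i:i\cdot v=0\bmod2\}$ for a unique nonzero $v\in\{0,1\}^3$. We label the line by $v$ and regard $v$ as a *real* vector.

The lines through $100$ are $010$, $001$, $011$, and those through $110$ are $001$, $110$, $111$. In both cases the three vectors are pairwise independent and span a plane in $\mathbb R^3$. By symmetry this holds at all points other than $o=111$. The lines through $o$ are $110$, $101$, $011$, which span $\mathbb R^3$.

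The point–line incidence graph is connected and 3-regular, with $14$ vertices and $21$ edges. To the edge $(i,v)$ attach the sequence $vv^T\otimes L_i$, which has rank $1$. By (16) and Step 1, at every vertex except $o$, the sum of any two incident edges spans the third.

Choose a spanning tree rooted at $o$, and let $F$ be the sum of the sequences on the $21-13=8$ edges outside the tree. Then

$$\operatorname{rk}F\le8.$$

Working from the leaves to the root, each vertex other than $o$ shows that $F$ spans the edge to its parent. So $F$ spans all $21$ edges.

*3. The contradiction.* Let $\Pi_i$ be the sum of $vv^T$ over the lines through $i$. By Step 2, $F$ spans $\Pi_i\otimes L_i$ for every $i$. Since $\Pi_o$ is invertible, $F$ spans $1\otimes L_o$.

Let $j\ne o$, and let $\{o,j,k\}$ be the line through $o$ and $j$. Then $F$ spans $\Pi_k\otimes(L_o+L_k)$, hence $\Pi_k\otimes L_j$, hence $(\Pi_j+\Pi_k)\otimes L_j$. The five lines through $j$ or $k$ span $\mathbb F_2^3$, so they also span $\mathbb R^3$, and $\Pi_j+\Pi_k$ is invertible. Thus $F$ spans $1\otimes L_j$ for every point $j$. By (16) and Step 1,

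$$\operatorname{rk}F\ge3\operatorname{rk}\sum_jL_j\ge9.$$

This contradiction shows that $S\notin\mathcal N$. The second assertion of the theorem follows from Lemma 3. ∎
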